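\documentclass[a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\law}{\mathcal L}
\newcommand{\PR}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cpl}{Cpl}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\exc}{exc}
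\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title[A quantitative Brenier theorem on iterated Wasserstein spaces]{A quantitative Brenier theorem on $(\Pc_2(\ldots\Pc_2(H)\ldots),\W_2)$ with optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beiglb\"ock, Pammer and Schrott proved that the iterated Wasserstein space $\Pc_2^N(H)$ over a separable Hilbert space carries a full-support probability from which every quadratic transport problem has a unique solution, given by a map. We construct such a probability for which uniqueness is quantitative, and we show that the rate cannot be improved by any other choice. For $H=\R^d$ and any target in a ball of finite second moment, every coupling whose cost is within $\delta$ of the minimum is close to the optimal map in the iterated $\W_1$-distance. The error is of order $\delta^{1/(d+2)}$, up to a logarithmic factor, if $N=1$. It is of order exactly $(\log\cdots\log\frac1\delta)^{-1/d}$, with $N-1$ logarithms, if $N\ge2$. For infinite-dimensional $H$ we find the exact rate, which has $N$ logarithms, in a scale of weak norms, and we show that there is no rate in the Hilbert norm. Stability with respect to both marginals follows.

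\medskip
\noindent\emph{keywords: optimal transport for random measures, Brenier's theorem, quantitative stability, Lions lift, Monge problem.}
\end{abstract}

\maketitle

\section{Introduction}

Let $H\ne\{0\}$ be a separable Hilbert space of dimension $d\le\infty$. Put $\X_0=H$ and let $\X_{k+1}=\Pc_2(\X_k)$ carry the quadratic Wasserstein distance $\W_2$, so that $\X_N=\Pc_2^N(H)$. For $\mu\in\X_k$ let $\|\mu\|$ be the distance from $\mu$ to the iterated Dirac mass at $0$. Given $\Lambda,Q\in\Pc_2(\X_N)$, consider the problem
\begin{equation}\label{eq:OT}
\W_2^2(\Lambda,Q)=\min_{\Pi\in\cpl(\Lambda,Q)}\int\W_2^2(\mu,\nu)\,d\Pi(\mu,\nu).
\end{equation}
The measure $\Lambda$ is \emph{transport regular} if for every $Q$ there is exactly one minimizer, and it is induced by a map $T_Q$. For $N=0$ and $d<\infty$, Brenier's theorem \cite{Br} says that absolutely continuous measures have this property. Beiglb\"ock, Pammer and Schrott \cite[Theorem 1.1]{BPS} showed that transport regular measures of full support exist for all $N$ and $H$.

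That theorem describes the couplings for which the \emph{excess}
\[
\exc(\Pi):=\int\W_2^2\,d\Pi-\W_2^2(\Lambda,Q)
\]
vanishes. We extend it to couplings of small excess and determine how fast they can be forced to approach $T_Q$.

We measure errors as follows. If $d<\infty$, let $|\cdot|_*$ be the norm of $H$. If $d=\infty$, fix $s>0$ and an orthonormal basis $(e_i)$, and put $|x|_*^2=\sum_i i^{-2s}\langle x,e_i\rangle^2$. Define $\W_*(x,y)=|x-y|_*$ on $\X_0$ and, recursively,
\[
\W_*(\mu,\nu)=\min_{\pi\in\cpl(\mu,\nu)}\int\W_*\,d\pi,\qquad\mu,\nu\in\X_{k+1}.
\]
This is a metric with $\W_*\le\W_2$. For $d<\infty$ it is the iterated $\W_1$-distance. Write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, and set for small $\delta>0$
\[
\omega(\delta):=\begin{cases}
\delta^{1/(d+2)},& d<\infty,\ N=1,\\[2pt]
\big(\log^{(N-1)}\frac1\delta\big)^{-1/d},& d<\infty,\ N\ge2,\\[2pt]
\big(\log^{(N)}\frac1\delta\big)^{-s},& d=\infty,\ N\ge1.
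\end{cases}
\]
We put $\bar\omega(\delta):=\omega(\delta\log^4\frac1\delta)$ in the first case and $\bar\omega:=\omega$ in the other two.

\begin{theorem}[Quantitative Monge solutions]\label{thm:main}
Let $N\ge1$. There are a transport regular $\Lambda\in\Pc_2(\Pc_2^N(H))$ of full support and constants $C,\delta_0>0$ with the following property. If $\|Q\|\le1$, $0<\delta<\delta_0$, and $\Pi\in\cpl(\Lambda,Q)$ has $\exc(\Pi)\le\delta$, then
\[
\int\W_*(T_Q(\mu),\nu)\,d\Pi(\mu,\nu)\le C\,\bar\omega(\delta).
\]
\end{theorem}

The bound on $\|Q\|$ is a normalization; \eqref{eq:linear} below is an estimate for arbitrary $Q$. Nothing is assumed about the support of $Q$ or the regularity of $T_Q$. As in \cite{BPS}, $\Lambda$ is concentrated on measures which are themselves transport regular, and so on down to $H$.

\begin{corollary}[Stability in both marginals]\label{cor:stab}
For this $\Lambda$ there is $C$ such that the following holds for all small $\delta$. Let $\|Q\|\le1$ and $\W_2(\Lambda,P')+\W_2(Q,Q')\le\delta$. If the random pairs $(\mu,\mu')$ and $(\mu',\nu')$ are optimal couplings of $(\Lambda,P')$ and $(P',Q')$, then $\E\,\W_*(T_Q(\mu),\nu')\le C\bar\omega(\delta)$. In particular,
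\[
\int\W_*(T_Q,T_{Q'})\,d\Lambda\le C\,\bar\omega(\delta).
\]
\end{corollary}

The closest earlier results are those of \cite{BPS}, of Pinzi--Savar\'e \cite{PS} and of Pinzi \cite{Pi}. They give existence and uniqueness of optimal maps, but no rate. We are not aware of an earlier uniform estimate of the above kind for any $N\ge1$. Our measure $\Lambda$ differs from theirs, and the proof does not use their existence theorems.

\subsection{Optimality of the rates}\label{sec:introlower}

The next two theorems hold for \emph{every} source measure. Let $\mathsf B_0$ be the closed unit ball of $H$, and let $\mathsf B_{k+1}$ be the set of finitely supported probabilities on $\mathsf B_k$.

\begin{theorem}[No reference measure does better]\label{thm:lower}
For every $\Lambda\in\Pc_2(\Pc_2^N(H))$ there is $c>0$ such that for all small $\delta$ there are $Q\in\mathsf B_{N+1}$ and $\Pi\in\cpl(\Lambda,Q)$ with $\exc(\Pi)\le\delta$ and
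\[
\int\W_*(T(\mu),\nu)\,d\Pi(\mu,\nu)\ge c\,\omega(\delta)\qquad\text{for every Borel map }T:\X_N\to\X_N.
\]
\end{theorem}

For stability the obstruction persists even if one gives up optimality of the maps.

\begin{theorem}[No choice of maps does better]\label{thm:lowerstab}
Let $\Lambda\in\Pc_2(\Pc_2^N(H))$, and for each $Q\in\mathsf B_{N+1}$ let $F_Q$ be a Borel map pushing $\Lambda$ to $Q$. There is $c>0$ such that for all small $\delta$ there are $Q,Q'\in\mathsf B_{N+1}$ with $\W_2(Q,Q')\le\delta$ and
\[
\int\W_*(F_Q,F_{Q'})\,d\Lambda\ge\begin{cases}c\,\delta^{2/(d+2)},& d<\infty,\ N=1,\\ c\,\omega(\delta),&\text{otherwise.}\end{cases}
\]
\end{theorem}

Thus Theorem \ref{thm:main} and Corollary \ref{cor:stab} are sharp up to constants whenever $N\ge2$ or $d=\infty$. For $N=1$ and $d<\infty$, the exponent in Theorem \ref{thm:main} is sharp, while we only locate the best stability exponent between $\frac1{d+2}$ and $\frac2{d+2}$. The weak norm is needed when $d=\infty$: with $|\cdot|$ in place of $|\cdot|_*$ there is no rate at all, see Remark \ref{rem:strong}.

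For $d<\infty$ one may also measure the error in $\W_2$. On iterated probabilities over the unit ball, induction gives $\W_*^2\le\W_2^2\le2\W_*$. For such targets the best $L^2$-error in $\W_2$ therefore lies between $c\,\omega$ and $C\bar\omega^{1/2}$. This fixes the number of logarithms, but the exponent only up to a factor two.

\subsection{Construction via the adapted Lions lift}

Following \cite{BPS}, we write $\Lambda$ in terms of iterated conditional laws of $H$-valued functions $X(u_{N+1},\dots,u_1)$. A transport plan then becomes a function $Y$ which is monotone with respect to $X$. In place of a Wiener sheet we use a sum of finite-dimensional perturbations, one for each level $k$ and each scale $2^{-n}$.

Suppose that at level $k-1$ all optimal $Y$ lie within $2^{-n}$ of a fixed space of dimension $D$. We perturb $X$ in this space by a random lattice vector. By monotonicity, knowledge of this vector reduces the remaining uncertainty about $Y$ by a fixed factor. The vector takes only $e^{O(D)}$ values, so each level costs exactly one exponential. At the outermost level we use continuous perturbations, and the cost is only polynomial in $D$.

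\subsection{Related literature}

The Monge problem on a Wasserstein space was first studied by Emami--Pass \cite{EP}, over a Riemannian manifold and under hypotheses on the reference measure. The case $N=1$ over a Hilbert space was solved in \cite{PS} and \cite{BPS}. The latter treats all $N$ and introduces the adapted lift which we use. In \cite{Pi} the case $N=1$ is extended to powers of strictly convex Banach norms.

For $N=0$ and $d<\infty$, H\"older stability of Brenier maps with exponents independent of $d$ goes back to \cite{MDC,DM}. For sharp exponents see \cite{Me,OA,WW}. By Theorem \ref{thm:lowerstab}, dimension-free exponents are impossible for $N=1$, and H\"older stability is impossible for $N\ge2$. The idea of deriving stability from a bound in terms of the excess is known in that setting; see \cite{LN,GMT} for regular maps and the coercivity theorem of Ford \cite{Fo}.

Several further ideas are borrowed. Lemma \ref{lem:osc} is a variant of an oscillation estimate of Carlier--Delalande--M\'erigot \cite{CDM}. Separating near-optimizers by random linear perturbations is in the spirit of the isolation lemma \cite{MVV}. High-dimensional cubes inside Wasserstein spaces were used by Kloeckner \cite{Kl}. The Fourier argument for Theorem \ref{thm:lowerstab} is that of Khot--Naor \cite{KN}, who applied it to transport metrics over the Hamming cube.

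\subsection{Organization of the paper}

Section \ref{sec:lift} recalls the lift and proves an inequality for approximately monotone random variables. Section \ref{sec:constr} constructs the building blocks of $\Lambda$. Section \ref{sec:inner} treats the levels $k\le N$. Section \ref{sec:outer} treats the outermost level and proves Theorem \ref{thm:main} and Corollary \ref{cor:stab}. The lower bounds are in Section \ref{sec:lower}, and an estimate for convex functions is in the appendix.

\section{The adapted Lions lift and approximate monotonicity}\label{sec:lift}

In this section we turn transport plans into approximately monotone random variables, and we show how such variables are controlled by shifts. All probability spaces are standard Borel. We say that an inequality holds \emph{for all pairs} if it holds for any two outcomes in a fixed event of probability one. Values at the second outcome carry a prime.

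\subsection{Recap on maximal covariance and the lift}

Put $\MC(x,y)=\langle x,y\rangle$ on $H$ and $\MC(\mu,\nu)=\max_{\pi\in\cpl(\mu,\nu)}\int\MC\,d\pi$ on $\X_{k+1}$. By induction,
\[
\W_2^2(\mu,\nu)=\|\mu\|^2+\|\nu\|^2-2\MC(\mu,\nu),\qquad|\MC(\mu,\nu)|\le\|\mu\|\,\|\nu\|.
\]
We use Kantorovich duality \cite[Theorem 5.10]{Vi} in the following form. For $P,Q\in\X_{k+1}$ there are lower semicontinuous $\varphi,\psi:\X_k\to(-\infty,\infty]$, integrable for $P$ and $Q$ respectively, such that
\begin{equation}\label{eq:g}
g(\mu,\nu):=\varphi(\mu)+\psi(\nu)-\MC(\mu,\nu)\ge0\quad\text{on }\X_k\times\X_k
\end{equation}
and $\int g\,d\Pi=\frac12\exc(\Pi)$ for all $\Pi\in\cpl(P,Q)$. For $k=0$, $\varphi$ and $\psi$ are conjugate convex functions.

Given probability spaces $(\Omega_k,\lambda_k)$, let $\HH_0=H$ and
\[
\HH_k=L^2(\Omega_k;\HH_{k-1})=L^2(\Omega_k\times\dots\times\Omega_1;H).
\]
Besides its Hilbert norm, $\HH_k$ carries the smaller norm $\|Y\|_*=\int|Y|_*$. The adapted law $\law:\HH_k\to\X_k$ is the identity for $k=0$, and $\law X=(u\mapsto\law X(u))_\#\lambda_k$ for $k\ge1$. Induction on $k$ gives $\|\law X\|=\|X\|$ and
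\[
\W_2(\law X,\law Y)\le\|X-Y\|,\quad\W_*(\law X,\law Y)\le\|X-Y\|_*,\quad\langle X,Y\rangle\le\MC(\law X,\law Y).
\]

\begin{definition}
Let $S\subseteq\HH_k$ be closed. We call $X\in\HH_k$ \emph{$S$-regular} if for every $\nu\in\X_k$ there is $Y\in S$ with $\law Y=\nu$ and $\langle X,Y\rangle=\MC(\law X,\nu)$.
\end{definition}

\begin{lemma}\label{lem:lift}
Let $X$ be a random $S$-regular element of $\HH_k$ and let $\nu$ be a random element of $\X_k$. Let $g$ be of the form \eqref{eq:g}, with $G:=g(\law X,\nu)<\infty$ a.s. Then there is a random $Y\in S$ with $\law Y=\nu$ and $\langle X,Y\rangle=\MC(\law X,\nu)$ a.s., and for all pairs
\begin{equation}\label{eq:mon}
\langle X'-X,Y'-Y\rangle\ge-G-G'.
\end{equation}
\end{lemma}

\begin{proof}
The triples $(X,\nu,Y)$ with $Y\in S$, $\law Y=\nu$ and $\langle X,Y\rangle=\MC(\law X,\nu)$ form a closed set. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} selects $Y$ as a universally measurable function of $(X,\nu)$. With $\mu=\law X$ we have
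\begin{align*}
\langle X,Y\rangle+\langle X',Y'\rangle+G+G'&=\varphi(\mu)+\psi(\nu)+\varphi(\mu')+\psi(\nu')\\
&\ge\MC(\mu,\nu')+\MC(\mu',\nu)\ge\langle X,Y'\rangle+\langle X',Y\rangle.\qedhere
\end{align*}
\end{proof}

\subsection{A shift inequality}

\begin{lemma}\label{lem:shift}
Let $U$ have law $\lambda$ on $\Omega$, let $y$ and $G\ge0$ be integrable real random variables, and let $a>0$. Let $A_0\subseteq A\subseteq\Omega$ and $\theta:A\to\Omega$ be Borel. Assume that $\theta_\#(\lambda|_A)=\rho\lambda$, where $\rho\le3$ on $\Omega$ and $|\rho-1|\le2a$ on $A_0$. If $y\le y'+G+G'$ for all pairs with $U\in A$ and $U'=\theta(U)$, then
\[
\E\big|y-\E[y|U]\big|\le4a\,\E|y|+8\,\E\big[|y|;U\notin A_0\big]+10\,\E G.
\]
\end{lemma}

\begin{proof}
Write $\bar y(U)$ and $\bar G(U)$ for the conditional means. Since $\theta_\#(\lambda|_A)\ll\lambda$, for a.e.\ $u\in A$ we may integrate the second outcome against the regular conditional probability given $U=\theta(u)$. This gives, a.s.\ on $\{U\in A\}$,
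\[
y-\bar y(U)\le R(U)+G,\qquad R:=\bar y\circ\theta-\bar y+\bar G\circ\theta.
\]
Conditioning on $U$ shows $R+\bar G\ge0$ a.e.\ on $A$. Hence $(y-\bar y(U))_+\le R(U)+\bar G(U)+G$ on $\{U\in A\}$. As $y-\bar y(U)$ has conditional mean zero,
\[
\E\big[|y-\bar y(U)|;U\in A\big]\le2\int_A(R+2\bar G)\,d\lambda\le2\int(\rho-1_A)\,\bar y\,d\lambda+10\,\E G.
\]
Now use $|\rho-1_A|\le2a+3\cdot1_{\Omega\setminus A_0}$ and $\E[|y-\bar y(U)|;U\notin A]\le2\,\E[|y|;U\notin A_0]$.
\end{proof}

\section{Construction of the reference measure}\label{sec:constr}

Here we define measures $\Lambda_{b,\mathbf x,\tau}$ which are concentrated near prescribed points of $\X_N$. The final $\Lambda$ will be a mixture of countably many of them. To treat both kinds of $H$ together, put
\[
(k_0,\alpha)=(1,d)\quad\text{if }d<\infty,\qquad(k_0,\alpha)=(0,1/s)\quad\text{if }d=\infty.
\]
Fix $b\in\mathbb N$, a function $\mathbf x:\{1,\dots,b\}^N\to H$, and $\tau>0$. Until Proposition \ref{prop:outer}, constants may depend on these data and on $H,s,N$, but on nothing else. Scales are indexed by $n\ge1$.

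\subsection{Finite-dimensional approximations}

Let $H_n=H$ if $d<\infty$, and let $H_n$ be the span of the first $\lceil2^{\alpha n}\rceil$ basis vectors otherwise. The orthogonal projection $\pi_n$ onto $H_n$ contracts both norms, and
\begin{equation}\label{eq:level0}
|x-\pi_nx|_*\le2^{-n}|x|.
\end{equation}
By Kashin's theorem \cite{Ka} there is a universal $\kappa\in(0,1]$ such that every Euclidean space of dimension $j$ admits $2j$ linear functionals whose absolute values sum to between $\kappa$ times the norm and the norm. Applying this to $(H_n,|\cdot|_*)$ gives $D_{0,n}:=2\dim H_n$ vectors $h^n_i\in H_n$ with
\begin{equation}\label{eq:kashin}
\kappa|\pi_nx|_*\le\sum_i|\langle x,h_i^n\rangle|\le|\pi_nx|_*,\qquad x\in H.
\end{equation}

Put $a_0=\kappa/16$. For integers $M\ge3$ and $D\ge1$, let $p_D$ be the probability on $\{\xi\in\Z^D:|\xi|_1\le MD\}$ proportional to $e^{-a_0|\xi|_1}$. We fix $M$ so large that
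\begin{equation}\label{eq:tail}
p_D(|\xi|_1>MD-2)\le e^{-D}\qquad\text{for all }D\ge1.
\end{equation}
This is possible by the exponential Markov inequality for the product measure on $\Z^D$, since conditioning on $|\xi|_1\le MD$ only lowers the probability of the tail. The support of $p_D$ has at most $\sum_{\xi\in\Z^D}e^{MD-|\xi|_1}\le e^{(M+1)D}$ points.

We now define, recursively in $k=1,\dots,N$, the space $\Omega_k$, finite partitions $\G_{k,n}$ of $\Omega_k$ which increase with $n$, and the numbers $D_{k,n}:=D_{k-1,n}\cdot\#\G_{k,n}$. All coordinates below are independent, and $\beta_k$ is uniform on $\{1,\dots,b\}$.
\begin{itemize}
\item If $k=k_0=1$, identify $H=\R^d$ and let $u_1=(\beta_1,z,\gamma_1,\gamma_2,\dots)$. Here $z\in\Z^d$ has probabilities proportional to $8^{-|z|_1}$, and the $\gamma_i$ are uniform on $\{-1,1\}^d$. The partition $\G_{1,n}$ records $\beta_1$ and whether $|z|_1\le n$. If $|z|_1\le n$, it also records $z,\gamma_1,\dots,\gamma_{n-|z|_1}$.
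\item If $k_0<k\le N$, let $u_k=(\beta_k,\xi^{k,1},\xi^{k,2},\dots)$ with $\xi^{k,n}\sim p_{D_{k-1,n}}$. The partition $\G_{k,n}$ records $\beta_k,\xi^{k,1},\dots,\xi^{k,n}$, and $\G_{k,0}$ records only $\beta_k$.
\end{itemize}
Finally let $u_{N+1}=(\xi^{N+1,n})_{n\ge1}$, where $\xi^{N+1,n}\in\R^{D_{N,n}}$ has independent entries of density $\frac12e^{-|t|}$.

The numbers $D_{k,n}$ are nondecreasing in both indices. We have $2^{\alpha n}\le D_{k_0,n}\le C2^{\alpha n}$; for $d<\infty$ this is because $\sum_z2^{-d|z|_1}<\infty$. For $k>k_0$ we have $\#\G_{k,n}\le b\exp\big((M+1)\sum_{l\le n}D_{k-1,l}\big)$. Hence
\begin{equation}\label{eq:D}
2^{\alpha n}\le D_{k,n}\le\exp^{(k-k_0)}(C2^{\alpha n}),\qquad k_0\le k\le N.
\end{equation}

Let $\PR_{k,n}$ be the orthogonal projection of $\HH_k$ obtained by applying $\pi_n$ and conditioning on $\G_{k,n}\otimes\dots\otimes\G_{1,n}$. In particular $\PR_{0,n}=\pi_n$. These projections increase with $n$, and they contract $\|\cdot\|_*$ and the supremum norm. Let $v_j^{k,n}$, $j\le D_{k,n}$, list the functions $1_Ah_i^n$, where $A$ is an atom of the product partition. From \eqref{eq:kashin} we obtain
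\begin{equation}\label{eq:frame}
\kappa\|\PR_{k,n}Y\|_*\le\sum_j|\langle Y,v_j^{k,n}\rangle|\le\|\PR_{k,n}Y\|_*.
\end{equation}
By duality, \eqref{eq:kashin} also gives $|\sum_jt_jv_j^{k,n}|\le\max_j|t_j|$ pointwise.

\subsection{The perturbations}

Put $\Delta_1=\PR_{N,1}$ and $\Delta_n=\PR_{N,n}-\PR_{N,n-1}$ for $n\ge2$. Define
\begin{align*}
Z^{k,n}&=\frac1{MD_{k-1,n}}\sum_j\xi_j^{k,n}\,v_j^{k-1,n},\qquad k_0<k\le N,\\
Z^{N+1,n}&=\frac14\sum_j\arctan(\xi_j^{N+1,n})\,\Delta_nv_j^{N,n}.
\end{align*}
Then $|Z^{k,n}|\le1$ everywhere. Moreover, $Z^{k,n}$ does not depend on $u_i$ for $i>k$, and for $i\le N$ it depends on $u_i$ only through $\G_{i,n}$.

Next we choose amplitudes. If $N=k_0=1$, let $\sigma_{2,n}=2^{-n-3}n^{-2}$. If $N>k_0$, let
\[
L_n=2^{n+3}D_{N-1,n}^2,\qquad\sigma_{k,n}=L_n^{-k-n}\quad(k_0<k\le N+1).
\]
In both cases
\begin{equation}\label{eq:amp1}
\sum_k\sigma_{k,n}\le2^{-n-3}n^{-2}.
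\end{equation}
If $N>k_0$, then $L_n\ge16$ is nondecreasing, so summing geometric series gives
\begin{equation}\label{eq:amp2}
\sum_{\substack{k'\ge k,\ n'\ge n\\(k',n')\ne(k,n)}}\sigma_{k',n'}\le\sigma_{k,n}\big((1-L_n^{-1})^{-2}-1\big)\le\frac{4\sigma_{k,n}}{L_n}.
\end{equation}

Let $B=0$ if $d=\infty$. If $d<\infty$, let
\[
B(u_1)=z+\sum_{i\ge1}\frac{r_{i-1}}2\gamma_i,\qquad r_i=2^{-i-2}\,\frac{i+2}{i+1}.
\]
Finally, set
\begin{equation}\label{eq:X}
X=\mathbf x(\beta_1,\dots,\beta_N)+\tau\Big(B+\sum_{k=k_0+1}^{N+1}\sum_{n\ge1}\sigma_{k,n}Z^{k,n}\Big)\in\HH_{N+1},
\end{equation}
and let $\Lambda_{b,\mathbf x,\tau}:=\law X\in\Pc_2(\X_N)$.

Regard $\mathbf x$ as an element of $\HH_N$. Then $\Lambda_{b,\mathbf x,\tau}$ is concentrated within distance $\tau(\|B\|+1)$ of $\law\mathbf x$, and $\|B\|$ depends only on $d$. As $b$ and $\mathbf x$ vary, the points $\law\mathbf x$ are dense in $\X_N$. This follows by induction, since empirical measures on a dense subset are dense, and a common $b$ can be reached by repeating points.

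\section{Regularity of the inner levels}\label{sec:inner}

A \emph{$k$-section} is an element of $\HH_k$ obtained from \eqref{eq:X} by fixing $u_{k+1},\dots,u_{N+1}$. We show that optimal plans starting from a section can be approximated in the range of $\PR_{k,n}$, uniformly in the target. Consider the closed sets
\[
S_k(C)=\big\{Y\in\HH_k:\|Y-\PR_{k,n}Y\|_*\le C2^{-n}\|Y\|\text{ for all }n\ge1\big\}.
\]

\begin{proposition}\label{prop:inner}
For $k_0\le k\le N$ there is $C_k$ such that every $k$-section is $S_k(C_k)$-regular.
\end{proposition}

For $k=k_0=0$ this is \eqref{eq:level0}. For $k\ge1$ we use the following setup. Let $X$ now denote a $k$-section, let $\nu\in\X_k$, and let $\pi$ be any optimal coupling of $\law X$ and $\nu$. Draw $u=u_k\sim\lambda_k$, and given $u$ draw $q\in\X_{k-1}$ from the disintegration of $\pi$ at $\law X(u)$. For $g$ as in \eqref{eq:g} we have $g(\law X(u),q)=0$ a.s.

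If $k=1$, put $Y=q$. If $k\ge2$, assume the proposition for $k-1$ and let $Y$ be given by Lemma \ref{lem:lift}. In either case $\law Y=q$, $\E\|Y\|^2=\|\nu\|^2$, and \eqref{eq:mon} holds for $(X(u),Y)$ with $G=0$. Moreover,
\begin{equation}\label{eq:prev}
\|Y-\PR_{k-1,n}Y\|_*\le C2^{-n}\|Y\|\qquad\text{for all }n\ge1.
\end{equation}
Set $Y_n=\E[Y|\G_{k,n}]$. It suffices to prove
\begin{equation}\label{eq:err}
\err_n:=\E\|Y-Y_n\|_*\le C2^{-n}\|\nu\|.
\end{equation}
Indeed, then $\E\|Y-\E[Y|u]\|_*\le2\err_n\to0$, so $Y=\hat Y(u)$ for some $\hat Y\in\HH_k$. This function has $\law\hat Y=\nu$ and $\langle X,\hat Y\rangle=\int\MC\,d\pi=\MC(\law X,\nu)$. By \eqref{eq:prev}, \eqref{eq:err} and Jensen's inequality,
\[
\|\hat Y-\PR_{k,n}\hat Y\|_*\le\err_n+\E\|Y_n-\PR_{k-1,n}Y_n\|_*\le C2^{-n}\|\hat Y\|.
\]

\subsection{The first level in finite dimension}

\begin{proof}[Proof of \eqref{eq:err} for $k=k_0=1$]
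We argue conditionally on $\beta_1$. By \eqref{eq:amp1}, $X$ is a constant plus $\tau\tilde X$, where
\[
\tilde X=B+\sum_nV_n,\qquad V_n\text{ is }\G_{1,n}\text{-measurable},\qquad|V_n|\le2^{-n-3}n^{-2}.
\]
After translating and rescaling the potential $\varphi$, we have $Y\in\partial f(\tilde X)$ a.s.\ for a convex function $f$.

Fix $z$. For $i\ge0$ let $K_i$ be the cube of side $2r_i$ centred at
\[
z+\sum_{n\le|z|_1+i}V_n+\sum_{l\le i}\frac{r_{l-1}}2\gamma_l.
\]
It depends only on $\gamma_1,\dots,\gamma_i$, and $K_0\subseteq z+[-1,1]^d$. For $i\ge1$,
\[
\frac{r_{i-1}}2-r_i=\frac{2^{-i-2}}{i(i+1)}\ge2^{-i-3}i^{-2}\ge|V_{|z|_1+i}|.
\]
So $K_i$ lies in the dyadic subcube of $K_{i-1}$ indicated by $\gamma_i$. Consequently $\tilde X\in K_i$, and the $2^{id}$ equally likely cubes $K_i$ have disjoint interiors.

Put $m_z=\E[|Y|\mid z]$. For each $z$, some point of $z+[-1,1]^d$ has a subgradient of norm at most $m_z$, so Lemma \ref{lem:osc} applies. For $|z|_1\le n$ use it with $i=n-|z|_1$. Since $2^{-i-2}\le r_i\le2^{-i-1}$, this gives
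\[
\E\big[|Y-Y_n|\,\big|\,z\big]\le2^{-id}\sum_{K_i}\diam\partial f(K_i)\le C2^{|z|_1-n}\sum_{|z'-z|_1=J}m_{z'},
\]
where $J$ depends only on $d$. The atom $\{|z|_1>n\}$ contributes at most $2\,\E[|Y|;|z|_1>n]$ to $\err_n$. The weights $2^{|z|_1}\PP(z)$ are comparable at points of distance $J$. Therefore $\err_n\le C2^{-n}\E[2^{|z|_1}|Y|]$. Average over $\beta_1$ and apply Cauchy--Schwarz, using $\E4^{|z|_1}<\infty$.
\end{proof}

\subsection{The inductive step}

\begin{proof}[Proof of \eqref{eq:err} for $k_0<k\le N$]
Fix $n\ge1$ and write $D=D_{k-1,n}$ and $v_j=v_j^{k-1,n}$. We apply Lemma \ref{lem:shift} to
\[
U=(\beta_k,\xi^{k,1},\dots,\xi^{k,n}),\qquad y_j=\langle Y-Y_{n-1},v_j\rangle.
\]
Let $A=\{|\xi^{k,n}|_1\le MD-1\}$ and $A_0=\{|\xi^{k,n}|_1\le MD-2\}$, and let $\theta_j$ add $1$ to $\xi_j^{k,n}$. The density $\rho$ is at most $e^{a_0}$, and it equals $e^{\pm a_0}$ on $A_0$. So the hypothesis on $\rho$ holds with $a=a_0$.

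Consider a pair with $U'=\theta_j(U)$. The only terms of \eqref{eq:X} which can differ at $u$ and $u'$ are the $Z^{k',n'}$ with $k'\ge k$ and $n'\ge n$. By \eqref{eq:amp2},
\[
X(u')-X(u)=\tau\sigma_{k,n}\Big(\frac{v_j}{MD}+w\Big),\qquad\|w\|\le\frac8{L_n}.
\]
Also $Y_{n-1}'=Y_{n-1}$. Monotonicity therefore gives
\[
y_j\le y_j'+\frac{8MD}{L_n}\big(\|Y\|+\|Y'\|\big).
\]
Note that $y_j-\E[y_j|U]=\langle Y-Y_n,v_j\rangle$. Sum the conclusion of Lemma \ref{lem:shift} over $j$. By \eqref{eq:frame}, and by Cauchy--Schwarz together with \eqref{eq:tail},
\[
\kappa\,\E\|\PR_{k-1,n}(Y-Y_n)\|_*\le4a_0\err_{n-1}+8e^{-D/2}\|\nu\|+\frac{80MD^2}{L_n}\|\nu\|.
\]
Since $2^{\alpha n}\le D\le D_{N-1,n}$, the last two terms are at most $C2^{-n}\|\nu\|$. By \eqref{eq:prev} and Jensen's inequality, the same bound holds for $\E\|(I-\PR_{k-1,n})(Y-Y_n)\|_*$. As $4a_0/\kappa=\frac14$, we arrive at
\[
\err_n\le\tfrac14\err_{n-1}+C2^{-n}\|\nu\|,\qquad\err_0\le2\|\nu\|.
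\]
This implies \eqref{eq:err}, and Proposition \ref{prop:inner} follows.
\end{proof}

\begin{remark}\label{rem:orders}
The proof shows that $q$ is a function of $u$. Hence every optimal $\pi$ is induced by a map, and by convexity there is only one. So the adapted law of every $k$-section with $1\le k\le N$ is transport regular.
\end{remark}

\section{Quantitative transport regularity}\label{sec:outer}

It remains to treat the outermost level, where the plan is only approximately optimal. For $0<\eps\le1$ define the decreasing function
\[
\Gamma(\eps)=\begin{cases}\eps^{-(d+1)}\log^4(e/\eps),&N=k_0=1,\\ \exp^{(N-k_0)}(\eps^{-\alpha}),&N>k_0.\end{cases}
\]

\subsection{The estimate for one building block}

\begin{proposition}\label{prop:outer}
For $X$ as in \eqref{eq:X} there is $C=C(b,\mathbf x,\tau)$ with the following property. Let $U\sim\lambda_{N+1}$, and let $\nu$ be a random element of $\X_N$ with $m^2:=\E\|\nu\|^2<\infty$. Let $g$ be of the form \eqref{eq:g}, with $G:=g(\law X(U),\nu)$ integrable. If $\tilde\nu$ is a conditionally independent copy of $\nu$ given $U$, then
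\[
\E\,\W_*(\nu,\tilde\nu)\le C\eps m+\Gamma(\eps)\,\E G\qquad\text{for all }0<\eps\le1.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:inner} and Lemma \ref{lem:lift}, there is a random $Y\in S_N(C_N)$ with $\law Y=\nu$ such that $(X(U),Y)$ satisfies \eqref{eq:mon}. With $\bar Y=\E[Y|U]$ we have $\E\,\W_*(\nu,\tilde\nu)\le2\,\E\|Y-\bar Y\|_*$. Fix $l\ge1$. Since $Y\in S_N(C_N)$,
\begin{equation}\label{eq:split}
\E\|Y-\bar Y\|_*\le2C_N2^{-l}m+\sum_{n\le l}\E\|\Delta_n(Y-\bar Y)\|_*.
\end{equation}

Let $n\le l$ and put $y_j=\langle\Delta_nY,v_j^{N,n}\rangle$. By \eqref{eq:frame} and $Y\in S_N(C_N)$,
\[
\sum_j|y_j|\le\|\Delta_nY\|_*\le C2^{-n}\|Y\|.
\]
Set $R=\log(4^lD_{N,l})\ge1$ and $a_n=2^{-3(l-n)/2}$. Let $A=\{|\xi^{N+1,n}|_\infty\le R+1\}$ and $A_0=\{|\xi^{N+1,n}|_\infty\le R\}$, and let $\theta_j$ add $a_n$ to $\xi_j^{N+1,n}$. The density $\rho$ is at most $e^{a_n}$, and it lies in $[e^{-a_n},e^{a_n}]$ on $A_0$. So the hypothesis on $\rho$ in Lemma \ref{lem:shift} holds with $a=a_n$. Moreover $\PP(U\notin A_0)\le D_{N,n}e^{-R}\le4^{-l}$.

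For $u\in A$ we have $X(\theta_ju)-X(u)=t\,\Delta_nv_j^{N,n}$, where
\[
t\ge\frac{\tau\sigma_{N+1,n}a_n}{4(1+(R+2)^2)}\ge\frac{\tau\sigma_{N+1,n}a_n}{40R^2}=:t_n.
\]
By \eqref{eq:mon}, $y_j\le y_j'+(G+G')/t_n$ for all pairs with $U\in A$ and $U'=\theta_j(U)$. Summing Lemma \ref{lem:shift} over $j$ and using \eqref{eq:frame} and Cauchy--Schwarz gives
\[
\kappa\,\E\|\Delta_n(Y-\bar Y)\|_*\le C2^{-n}(a_n+2^{-l})m+\frac{10D_{N,n}}{t_n}\,\E G.
\]
Since $\sum_{n\le l}2^{-n}a_n\le C2^{-l}$, it follows from \eqref{eq:split} that
\[
\E\,\W_*(\nu,\tilde\nu)\le C2^{-l}m+\Theta_l\,\E G,\qquad\Theta_l=CR^2\sum_{n\le l}\frac{2^{3(l-n)/2}D_{N,n}}{\sigma_{N+1,n}}.
\]

If $N=k_0=1$, then $R\le Cl$ and $D_{1,n}/\sigma_{2,n}\le Cn^22^{(d+1)n}$. As $d+1>\frac32$, we get $\Theta_l\le Cl^42^{(d+1)l}$.

If $N>k_0$, then $n\le C\log D_{N-1,n}$ by \eqref{eq:D}. Hence $1/\sigma_{N+1,n}=L_n^{N+1+n}\le\exp(CD_{N-1,n})$, and \eqref{eq:D} gives $\Theta_l\le\exp^{(N-k_0)}(C2^{\alpha l})$.

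In both cases there is $c\in(0,1)$ with $\Theta_l\le\Gamma(c2^{-l})$ for all $l$. For $\eps\le c/2$, choose $l$ with $c2^{-l-1}<\eps\le c2^{-l}$. For $\eps>c/2$, use the trivial bound $\E\,\W_*(\nu,\tilde\nu)\le2m$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a sequence $\Lambda_i=\law X^i$ of measures from Section \ref{sec:constr} such that every ball of $\X_N$ carries one of them. Let $\hat C_i$ be their constants in Proposition \ref{prop:outer}. Choose $w_i>0$ with $\sum_iw_i=1$ and $\sum_iw_i(\hat C_i^2+\|\Lambda_i\|^2)<\infty$. Then $\Lambda:=\sum_iw_i\Lambda_i$ has full support and finite second moment.

Let $Q\in\Pc_2(\X_N)$, and let $g$ be as in \eqref{eq:g} for $(\Lambda,Q)$. For $\Pi\in\cpl(\Lambda,Q)$ with disintegration $(\Pi_\mu)$, put
\[
\spr(\Pi)=\iiint\W_*(\nu,\tilde\nu)\,\Pi_\mu(d\nu)\,\Pi_\mu(d\tilde\nu)\,\Lambda(d\mu).
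\]
Draw $i$ with probability $w_i$, then the outermost parameter $U$ of $X^i$, and then $\nu$ and $\tilde\nu$ independently from $\Pi_{\law X^i(U)}$. Apply Proposition \ref{prop:outer} conditionally on $i$. The conditional moments $m_i$ satisfy $\sum_iw_im_i^2=\|Q\|^2$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:spr}
\spr(\Pi)\le C\eps\|Q\|+\tfrac12\Gamma(\eps)\exc(\Pi),\qquad C^2=\sum_iw_i\hat C_i^2.
\end{equation}

If $\Pi$ is optimal, letting $\eps\to0$ gives $\spr(\Pi)=0$. Since $\W_*$ is a metric, $\Pi$ is induced by a map. This also applies to the average of two optimizers, so there is a unique optimizer $\Pi^*$. Thus $\Lambda$ is transport regular. Regularity at all lower levels is Remark \ref{rem:orders}.

For general $\Pi$, the plan $\frac12(\Pi+\Pi^*)$ has excess $\frac12\exc(\Pi)$, and its spread $\spr$ is at least $\frac12\int\W_*(T_Q(\mu),\nu)\,d\Pi$. By \eqref{eq:spr},
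\begin{equation}\label{eq:linear}
\int\W_*(T_Q(\mu),\nu)\,d\Pi\le2C\eps\|Q\|+\Gamma(\eps)\exc(\Pi)\qquad\text{for all }0<\eps\le1.
\end{equation}
Now let $\|Q\|\le1$ and $\exc(\Pi)\le\delta$ with $\delta$ small. If $N=k_0=1$, take $\eps=\bar\omega(\delta)$; then $\Gamma(\eps)\delta\le C\eps$. If $N>k_0$, define $\eps$ by $\Gamma(\eps)=\delta^{-1/2}$; then $\eps\le C\omega(\delta)$ and $\Gamma(\eps)\delta=\sqrt\delta\le\omega(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stab}]
By gluing, add $\nu\sim Q$ such that $(\nu',\nu)$ is an optimal coupling. The triangle inequality gives
\[
\big(\E\,\W_2^2(\mu,\nu)\big)^{1/2}\le\delta+\W_2(P',Q')\le2\delta+\W_2(\Lambda,Q).
\]
So the law of $(\mu,\nu)$ has excess at most $4\delta(\|\Lambda\|+1)+4\delta^2$. Apply Theorem \ref{thm:main}, and use $\E\,\W_*(\nu,\nu')\le\delta$ and $\bar\omega(C\delta)\le C'\bar\omega(\delta)$. For the last assertion take $P'=\Lambda$.
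\end{proof}

\section{Lower bounds for arbitrary reference measures}\label{sec:lower}

Throughout this section $\Lambda\in\Pc_2(\X_N)$ is arbitrary. Both lower bounds come from copies of the Hamming cube in $\X_N$.

\subsection{Codes and separated sets}

Write $\wt$ for the Hamming weight on $\mathbb F_2^D$. A Hamming ball of radius $D/20$ has at most $2^{0.3D}$ points. Let $\V$ be a maximal linear subspace whose nonzero elements all have weight greater than $D/20$. By maximality, the balls of radius $D/20$ around the points of $\V$ cover $\mathbb F_2^D$. This is the Gilbert--Varshamov argument, and it gives $\#\V\ge2^{D/2}$ and $\#\V^\perp\le2^{D/2}$.

Let $z_{i,0},z_{i,1}$, $i\le D$, be $2D$ points of $\mathsf B_k$ with mutual $\W_*$-distances at least $\eps$. For $x\in\mathbb F_2^D$ put
\begin{equation}\label{eq:cube}
\nu_x=\frac1D\sum_i\delta_{z_{i,x_i}}\in\mathsf B_{k+1},\qquad\text{so that}\qquad\W_*(\nu_x,\nu_y)\ge\frac\eps D\wt(x-y).
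\end{equation}
In particular $\{\nu_x:x\in\V\}$ is $\eps/20$-separated.

Let $n_k(\eps)$ be the supremum of the sizes of $\eps$-separated subsets of $(\mathsf B_k,\W_*)$. We have just shown that $n_{k+1}(\eps/20)\ge\exp(n_k(\eps)/10)$ whenever $n_k(\eps)\ge2$. If $d<\infty$, then $n_0(\eps)\ge c\eps^{-d}$. If $d=\infty$, the points $D^{-1/2}\sum_{i\le D}x_ie_i$ with $x\in\V$ are $D^{-s}/\sqrt{20}$-separated, so $n_0(\eps)\ge\exp(c\eps^{-1/s})$ for small $\eps$. By induction, $n_{N-1}(\eps)\ge\exp^{(N-k_0)}(c\eps^{-\alpha})$ for small $\eps$. Hence, if $N>k_0$, there is $c_1>0$ such that
\begin{equation}\label{eq:pack}
n_{N-1}(c_1\omega(\delta))\ge\delta^{-3}\qquad\text{for all small }\delta.
\end{equation}

\subsection{Almost optimal plans which are far from every map}

\begin{lemma}\label{lem:halving}
Let $\mathcal C\subseteq\X_N$ be an $\eps$-separated set for $\W_*$ with $2^L$ points, $L\ge1$. Assume that $\MC(\mu,\nu)-\MC(\mu,\nu')\le\eta\|\mu\|$ for all $\mu\in\X_N$ and $\nu,\nu'\in\mathcal C$. Then there are a probability $Q$ on $\mathcal C$ and $\Pi\in\cpl(\Lambda,Q)$ such that
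\[
\exc(\Pi)\le\frac{2\eta\|\Lambda\|}L,\qquad\int\W_*(T(\mu),\nu)\,d\Pi\ge\frac\eps2\quad\text{for every Borel map }T.
\]
\end{lemma}

\begin{proof}
For nonempty $A\subseteq\mathcal C$ put $\Phi(A)=\int\max_{\nu\in A}\MC(\mu,\nu)\,d\Lambda(\mu)$. Start with $A_0=\mathcal C$. Split $A_i$ into two halves of equal size, and let $A_{i+1}$ be a half with the smaller value of $\Phi$. Since $\Phi(A_0)-\Phi(A_L)\le\eta\|\Lambda\|$, some $i<L$ satisfies $\Phi(A_i)-\Phi(A_{i+1})\le\eta\|\Lambda\|/L$.

Let $T'(\mu)$ and $T''(\mu)$ be the first maximizers of $\MC(\mu,\cdot)$ in the two halves of $A_i$. Let $\Pi$ be the average of the plans induced by $T'$ and $T''$, and let $Q$ be its second marginal. Then $\MC(\Lambda,Q)\le\Phi(A_i)$ and $\int\MC\,d\Pi\ge\Phi(A_{i+1})$, which bounds the excess. The second claim follows from $\W_*(T',T'')\ge\eps$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
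Suppose first that $N>k_0$. By \eqref{eq:pack} we can use \eqref{eq:cube} with $k=N-1$, $\eps=c_1\omega(\delta)$ and $D=\lfloor\delta^{-3}/2\rfloor$. Apply Lemma \ref{lem:halving} to a subset of $\{\nu_x:x\in\V\}$, with $L=\lfloor D/2\rfloor$ and $\eta=2$. The excess is $O(\delta^3)$, hence at most $\delta$, and the error is at least $c_1\omega(\delta)/40$.

Now let $N=k_0=1$. Here we need a family for which $\eta$ is of second order in the separation. Let $1/h$ be a large integer and $D=h^{-d}$. Index the coordinates of $\mathbb F_2^D$ by the points $t=(t_1,t')$ of the grid $\{\frac h2,\frac{3h}2,\dots,1-\frac h2\}^d$. For $x\in\{0,1\}^D$ and $\zeta\ge0$ put
\[
\nu_x^\zeta=\frac1{4D}\sum_t\Big(\delta_{(t_1+x_th/4,\,t')}+\delta_{(t_1-x_th/4,\,t')}+\delta_{(-\zeta,\,t')}+\delta_{(1+\zeta,\,t')}\Big).
\]
We claim that every convex $f:\R^d\to(-\infty,\infty]$ satisfies
\begin{equation}\label{eq:cx}
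\int f\,d\nu_0^0\le\int f\,d\nu_x^0\le\int f\,d\nu_0^{h^2}.
\end{equation}
The first inequality is Jensen's. For the second, assume that the last integral is finite, and restrict $f$ to one line $\R\times\{t'\}$. Let $j\ge0$ be its right derivative at $1$ minus its left derivative at $0$. Splitting the grid points on this line raises the sum of the values of $f$ by at most $hj/4$. Moving the $1/h$ copies of each endpoint outwards by $h^2$ raises it by at least $hj$. This proves \eqref{eq:cx}.

The dual potentials in \eqref{eq:g} are convex for $k=0$. So \eqref{eq:cx} implies, for all $\mu\in\X_1$,
\[
\MC(\mu,\nu_0^0)\le\MC(\mu,\nu_x^0)\le\MC(\mu,\nu_0^{h^2})\le\MC(\mu,\nu_0^0)+h^2\|\mu\|.
\]
The last step uses Cauchy--Schwarz and $\W_2(\nu_0^0,\nu_0^{h^2})\le h^2$.

The possible atoms of the measures $\nu^0_x$ are $h/4$-separated, and $\nu_x^0,\nu_y^0$ have total variation distance $\wt(x-y)/(2D)$. Hence $\{\nu_x^0:x\in\V\}$ is $h/160$-separated. Dilate by $d^{-1/2}$ to land in $\mathsf B_1$, and apply Lemma \ref{lem:halving} with $L=\lfloor D/2\rfloor$ and $\eta=h^2$. The excess is at most $Ch^{d+2}$ and the error is at least $ch$. Choose $h$ comparable to $\delta^{1/(d+2)}$ with $Ch^{d+2}\le\delta$.
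\end{proof}

\subsection{Instability of arbitrary maps}

\begin{proof}[Proof of Theorem \ref{thm:lowerstab}]
Consider \eqref{eq:cube} with $k=N-1$ and $D\ge5$, and suppose that $\W_2(z_{i,0},z_{i,1})\le\eta$ for all $i$. Let $Q_x$ be the uniform distribution on $\{\nu_y:y\in x+\V^\perp\}$. Write $x^i$ for $x$ with its $i$-th bit flipped. Then $\W_2(Q_x,Q_{x^i})\le\eta/\sqrt D$.

For $\Lambda$-a.e.\ $\mu$ we can write $F_{Q_x}(\mu)=\nu_{f(x)}$ for all $x$. Here $f$ depends on $\mu$, is $\V^\perp$-periodic, and satisfies $f(x)\in x+\V^\perp$. Each coordinate $\phi$ of $f$, viewed as a real function, has Walsh--Fourier transform supported in $\V$. For independent uniform $x,y,i$ it follows that
\[
\E|\phi(x)-\phi(x^i)|^2=\sum_{w\in\V}\frac{4\wt(w)}D\hat\phi(w)^2\ge\frac15\sum_{w\ne0}\hat\phi(w)^2=\frac1{10}\E|\phi(x)-\phi(y)|^2.
\]
At most $2^{0.8D}\le2^{D-1}$ points lie within distance $D/20$ of $\V^\perp$. Summing over the coordinates therefore gives
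\[
\E\wt\big(f(x)-f(x^i)\big)\ge\frac1{10}\,\E\operatorname{dist}(x-y,\V^\perp)\ge\frac D{400}.
\]
Integrate over $\mu$ and use \eqref{eq:cube}. We find $x$ and $i$ with
\[
\int\W_*(F_{Q_x},F_{Q_{x^i}})\,d\Lambda\ge\frac\eps{400},\qquad\W_2(Q_x,Q_{x^i})\le\frac\eta{\sqrt D}.
\]
If $N>k_0$, take $\eps=c_1\omega(\delta)$, $D=\lfloor\delta^{-3}/2\rfloor$ and $\eta=2$, as \eqref{eq:pack} allows. If $N=k_0=1$, take $D\ge c\eps^{-d}$ disjoint pairs of neighbours in a grid of mesh $\eps$ in the unit ball. Then $\eta=\eps$ and $\eta/\sqrt D\le C\eps^{(d+2)/2}$, and we choose $\eps$ so that the last quantity equals $\delta$.
\end{proof}

\begin{remark}\label{rem:strong}
Let $d=\infty$ and replace $|\cdot|_*$ by the Hilbert norm. An orthonormal basis shows that $n_0(1)=\infty$, so $n_{N-1}(20^{1-N})=\infty$. The proofs above then give Theorems \ref{thm:lower} and \ref{thm:lowerstab} with $\omega(\delta)$ replaced by a positive constant. In particular, no $\Lambda$ admits a uniform rate for errors measured in $\W_2$, even for targets in $\mathsf B_{N+1}$.
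\end{remark}

\appendix

\section{An auxiliary estimate for convex functions}

\begin{lemma}\label{lem:osc}
Let $f:\R^d\to(-\infty,\infty]$ be convex. Assume that for every $z\in\Z^d$ there are $p_z\in z+[-1,1]^d$ and $y_z\in\partial f(p_z)$ with $|y_z|\le m_z$. Put $J=d(3d+1)+1$. Let $z\in\Z^d$ and $0<r\le\frac12$, and let $\mathcal K$ be a family of closed axis-parallel cubes of side $2r$ in $z+[-1,1]^d$ with disjoint interiors. Then
\[
\sum_{K\in\mathcal K}\diam\partial f(K)\le C_d\,r^{1-d}\sum_{|z'-z|_1=J}m_{z'}.
\]
\end{lemma}

\begin{proof}
The domain of $f$ is convex and lies in no half-space, so $f$ is finite. Let $|p-z|_\infty\le3d$ and $y\in\partial f(p)$. Choose $i$ with $|y_i|=|y|_\infty$, and choose $z'=z\pm Je_i$ according to the sign of $y_i$. By monotonicity of $\partial f$,
\[
|y|_\infty\le J|y|_\infty-(3d+1)|y|_1\le\langle y,p_{z'}-p\rangle\le\langle y_{z'},p_{z'}-p\rangle\le C_dm_{z'}.
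\]
So $f$ is Lipschitz on $z+[-3d,3d]^d$ with a constant $\ell\le C_d\sum_{|z'-z|_1=J}m_{z'}$.

Put $t=3dr$ and
\[
\Sigma(p)=\sum_{i=1}^d\big(f(p+te_i)+f(p-te_i)-2f(p)\big)\ge0.
\]
Let $p\in K\in\mathcal K$ and $y\in\partial f(p)$. The convex function $\tilde f=f-f(p)-\langle y,\cdot-p\rangle$ is nonnegative, and its values at the points $p\pm te_i$ sum to $\Sigma(p)$. Thus $\tilde f\le\Sigma(p)$ on the convex hull of these points, which contains $p+[-3r,3r]^d$. Let $p'\in K$ and $y'\in\partial f(p')$. Moving from $p'$ a distance $r$ in the direction $y'-y$ shows that $r|y'-y|\le\Sigma(p)$. Hence $\diam\partial f(K)\le2\Sigma(p)/r$ for every $p\in K$.

An $\ell$-Lipschitz function $\phi$ on $[-1-t,1+t]$ satisfies
\[
\int_{-1}^1\big(\phi(v+t)+\phi(v-t)-2\phi(v)\big)\,dv=\int_1^{1+t}\!\phi-\int_{1-t}^1\!\phi+\int_{-1-t}^{-1}\!\phi-\int_{-1}^{-1+t}\!\phi\le2\ell t^2.
\]
Since $1+t\le3d$, this applies to $f$ along coordinate lines. Averaging over $p\in K$ and summing over $K$, we obtain
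\[
\sum_{K\in\mathcal K}\diam\partial f(K)\le\frac2{r(2r)^d}\int_{z+[-1,1]^d}\Sigma(p)\,dp\le C_d\,\ell\,r^{1-d}.\qedhere
\]
\end{proof}

\end{document}
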